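# Minimax-Optimal Homophily Preservation under Local Differential Privacy with Imperfect Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homophily of a labeled graph is determined by its cluster connection matrix, which counts the edges between each pair of classes. Xie et al. estimate this matrix under edge local differential privacy (LDP) using pseudo labels. Their error bound contains a systematic term that is linear in the number of nodes $n$ when a constant fraction of the pseudo labels are wrong. We remove this term using a random held-out part of the labeled nodes. The resulting one-round protocol is unbiased for every graph and every classifier. With a constant held-out fraction, its error on sparse graphs of bounded degree has order $\sqrt n$. We also prove lower bounds against protocols that interact arbitrarily and choose adaptively which nodes to label. Above an explicit sample size, the bounds match up to an absolute constant in all six parameters of the problem. For bounded degree they also match below that size, and they show that $n^{2/3}$ labels is the threshold for consistent estimation.

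**Keywords:** Homophily · Local differential privacy · Minimax estimation.

## 1 Introduction

Graph neural networks (GNNs) benefit when linked nodes tend to share a class. A private reconstruction of a graph should therefore keep the number of edges between each pair of classes. With adjacency matrix $A$ and one-hot label matrix $C$ over $c$ classes, these counts form the matrix $M=C^TAC$.

Consider a service whose users keep their contact lists on their own devices. The server sees the edges only through private reports. It also knows the class of only some users, and must predict the others from their profiles. Both limitations affect its estimate of $M$.

The HPGR method of Xie et al. [18] sends a pseudo-label matrix $P$ to the users and collects noisy degree vectors with privacy budget $\epsilon$. Its main guarantee [18, Theorem 5] is
$$
E|\tilde M-M|_1\le \frac{2c}{\epsilon}\sqrt{\frac{cn}{\pi}}+4\sum_i\eta_id_i, \tag{1}
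$$
where $d_i$ is the degree of node $i$ and $\eta_i=|C_i-P_i|_1/2$.

The second term reflects a real bias, since $E\tilde M=P^TAP$. Suppose there are two classes, no edge crosses between them, and each pseudo label is wrong independently with probability $\eta$. Then the expected error is at least $2\eta(1-\eta)|A|_1$, whatever the privacy budget.

We correct this bias by *auditing* the pseudo labels on $m$ random nodes whose true labels were not used to fit $P$. The random split in [18] can supply such nodes. Let $\rho$ be the audited fraction. Our contributions are as follows.

- **An unbiased one-round protocol.** For constant $\rho$, it replaces $\sum_i\eta_id_i$ in (1) by $O\big(c(\sum_i\eta_i^2d_i^2)^{1/2}\big)$. No model for the graph or for the classifier's errors is assumed (Theorem 3).
- **The minimax rate.** With $k$ wrong pseudo labels, maximum degree $d$ and $\epsilon\le1$, the optimal error has order
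$$
\frac{c^{3/2}\sqrt n}{\epsilon}+cd\sqrt{\frac k\rho}+\frac{c^{3/2}\sqrt k}{\epsilon\rho^{3/2}}
$$
once $\epsilon^2\rho^3k\ge c^3$. Neither interaction nor adaptive auditing improves it. Theorem 4 gives the exact conditions.
- **A label threshold.** On bounded-degree graphs with $k=\Theta(n)$, error $o(n)$ is attainable exactly when $m/n^{2/3}\to\infty$. Without privacy, any $m\to\infty$ suffices (Corollary 2).

## 2 Preliminary

### 2.1 Problem statement

The graph is simple and undirected, and node $i$ holds the row $A_i$. The server holds $P\in\mathbb R^{n\times c}$, whose rows are probability vectors. Put $D=C-P$. One entry of $D_i$ equals $\eta_i\in[0,1]$, and the others are nonpositive with sum $-\eta_i$. Hence $\|D_i\|^2\le2\eta_i^2$.

Here $\|\cdot\|$ is the Euclidean or Frobenius norm and $|\cdot|_1$ is the entrywise $\ell_1$ norm, so $|X|_1\le c\|X\|$ for $c\times c$ matrices. We write $\operatorname{Sym}X=(X+X^T)/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

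A *protocol* runs for finitely many steps. At each step the server either audits a node and learns its true label, or queries a node. A queried node replies using its own row, its private coins and the transcript so far. The server's choices may be adaptive, and its coins are part of the transcript. True labels are available only through audits.

For a partial or complete transcript $v$, let $\ell_i(v,\alpha)$ be the product of the conditional densities of node $i$'s replies when its row is $\alpha$.

**Definition 1** (cf. [13, 21]). A protocol is *$\epsilon$-edge LDP* if $\ell_i(v,\alpha)\le \mathrm e^\epsilon\ell_i(v,\alpha')$ for all $i$, all $v$, and all rows $\alpha,\alpha'$ that differ in one entry.

This includes every adaptive sequence of edge-private queries that spends total budget at most $\epsilon$ on each node. As in the privacy guarantee of [18], labels are not protected. By the chain rule, the transcript has density
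$$
g(v)\,\mathbf 1\{C\text{ agrees with the audits in }v\}\prod_i\ell_i(v,A_i), \tag{2}
$$
where $g$ depends on neither $A$ nor $C$.

### 2.2 Homophily in graphs

The homophily score used in [18] is
$$
h=\frac1c\sum_{a=1}^c\frac{M_{aa}}{\sum_bM_{ab}}. \tag{3}
$$
We keep the loss $E|\hat M-M|_1$ of (1), and derive a guarantee for $h$ in Corollary 1.

### 2.3 Weighted matchings

Our lower bounds use the monomer–dimer model. Let $B$ be a set of $K\ge2$ nodes, with a weight $w_e$ on each unordered pair $e$. For $W\subseteq B$ define
$$
Z(W)=\sum_{H\text{ a matching in }W}\ \prod_{e\in H}w_e,\qquad z_W=\frac{Z(B\setminus W)}{Z(B)}.
$$
Matchings need not be perfect. The next lemma is a correlation-decay estimate based on the standard recursion for $Z$ [4, 11].

**Lemma 1.** If $0\le w_e\le1/(2K)$ for all pairs, then $4/9\le z_e\le1$. For disjoint pairs $e,e'$, we have $|z_{e\cup e'}-z_ez_{e'}|\le4/K$.

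*Proof.* Put $\phi_W(i)=Z(W-i)/Z(W)$. Splitting according to the partner of $i$ gives
$$
1/\phi_W(i)=1+\sum_{j\in W-i}w_{ij}\phi_{W-i}(j),
$$
so $2/3\le\phi_W(i)\le1$.

We claim that $|\phi_W(i)-\phi_{W-l}(i)|\le1/K$ for distinct $i,l\in W$. This difference is at most the difference of the reciprocals. By induction on $|W|$, the latter is at most
$$
w_{il}+\sum_{j\in W-i-l}w_{ij}\,|\phi_{W-i}(j)-\phi_{W-i-l}(j)|\le\frac1{2K}+\frac12\cdot\frac1K .
$$

For $e'=\{i,j\}$ we have $z_{e'}=\phi_B(i)\phi_{B-i}(j)\in[4/9,1]$. The ratio $z_{e\cup e'}/z_e$ is the same product with the two nodes of $e$ deleted. Deleting them changes each factor by at most $2/K$. ∎

## 3 Methods

We start from the identity
$$
M=P^TAP+2\operatorname{Sym}(D^TAP)+D^TAD. \tag{4}
$$
HPGR estimates the first term. We estimate the other two by inverse-probability weighting [6, 12]. These weights increase sensitivity, so the weighted query is sent only to audited nodes whose pseudo labels are inexact.

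### 3.1 Audited topology collection under LDP

Fix $P$ and a pool $U$ that contains every node with $\eta_i>0$. Taking all nodes is always allowed. Let $S$ be a uniformly random $m$-subset of $U$, with $m\ge2$, and put
$$
\rho=\frac m{|U|},\qquad \omega=\frac{|U|-1}{m-1}\in[1,2/\rho].
$$
In the random 2:1:1 split of [18], the training rows of $P$ are exact. We may take $U$ to be the other half of the nodes and $S$ the validation set, provided its labels are not used to fit $P$. This gives $\rho=1/2$ with no additional labels.

Below, $\operatorname{Lap}(\beta)$ is a fresh row vector of $c$ independent Laplace variables of scale $\beta$.

**Algorithm 1** (audited degree-vector query)

1. The server audits $S$ and sets $S^*=\{i\in S:\eta_i>0\}$. It forms the matrix $Q$ with rows $Q_j=2P_j+\omega\mathbf 1\{j\in S\}D_j$.
2. Each node $i\notin S^*$ receives $P$ and returns $x_i=A_iP+\operatorname{Lap}(1/\epsilon)$.
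3. Each node $i\in S^*$ receives $P$ and $Q$. It returns $x_i=A_iP+\operatorname{Lap}(2/\epsilon)$ and $x_i'=A_iQ+\operatorname{Lap}(4\omega/\epsilon)$.

**Theorem 1.** Algorithm 1 is $\epsilon$-edge LDP.

*Proof.* The query $A_iP$ has $\ell_1$ sensitivity 1. Each row of $Q$ equals $2P_j$ or $(2-\omega)P_j+\omega C_j$, so $A_iQ$ has sensitivity at most $2\omega$. By the Laplace mechanism, a node outside $S^*$ spends $\epsilon$ once and a node in $S^*$ spends $\epsilon/2$ twice. ∎

Our $\epsilon$ is the degree-vector budget $\epsilon_d$ of [18]. The randomized-response part of HPGR can run alongside it unchanged.

### 3.2 Graph reconstruction

The server computes
$$
\hat M=\operatorname{Sym}\Big(\sum_iP_i^Tx_i+\frac1\rho\sum_{i\in S^*}D_i^Tx_i'\Big).
$$

**Theorem 2.** $E\hat M=M$.

*Proof.* Let $\rho_j=\prod_{l=0}^{j-1}\frac{m-l}{|U|-l}$ for $j\le m$, and $\rho_j=0$ for $j>m$. This is the probability that $j$ given nodes of $U$ are all audited. In particular $\omega/\rho=1/\rho_2$. Put
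$$
F_i=2\operatorname{Sym}(D_i^TA_iP),\qquad G_{ij}=A_{ij}(D_i^TD_j+D_j^TD_i).
$$
Since $A_{ii}=0$,
$$
\hat M=P^TAP+\frac1\rho\sum_{i\in S}F_i+\frac1{\rho_2}\sum_{\{i,j\}\subseteq S}G_{ij}+\Xi, \tag{5}
$$
where the noise matrix $\Xi$ is centered given $S$. Taking expectations gives (4). ∎

The server can now use $\hat M$ in the block model of [18]. Let $\Lambda$ be the diagonal matrix of the noisy degrees $\sum_ax_{ia}$, and let $R=P^T\Lambda P$. When $R$ is invertible, as that construction requires, it returns
$$
\Pi=\Lambda PR^{-1}\hat MR^{-1}P^T\Lambda .
$$
Then $P^T\Pi P=\hat M$. Our loss therefore equals $E|C^TAC-P^T\Pi P|_1$, the quantity bounded in [18, Theorem 5].

## 4 Utility analysis

We first bound the error of Algorithm 1 and then prove its optimality.

### 4.1 Homophily analysis

**Theorem 3.** Let the graph, the labels and the hard or soft pseudo labels be arbitrary, and suppose at most $k$ nodes have $\eta_i>0$. For every $\epsilon>0$,
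$$
\begin{aligned}
E|\hat M-M|_1\le{}&\frac c\epsilon\sqrt{\frac{2(c+1)}\pi\Big(n+3\rho k+\frac{128}{\rho^3}\sum_i\eta_i^2\Big)}\\
&+\min\bigg\{7c\sqrt{\sum_i\eta_i^2\Big(\frac{d_i^2}\rho+\frac{d_i}{\rho^2}\Big)},\ \ 16\sum_i\eta_id_i\bigg\}.
\end{aligned} \tag{6}
$$

*Proof.* We treat the noise and the two sampled sums in (5) separately.

*Noise.* For a fixed row vector $u$ and $L=\operatorname{Lap}(\beta)$,
$$
E\|\operatorname{Sym}(u^TL)\|^2=\tfrac12E\big[\|u\|^2\|L\|^2+\langle u,L\rangle^2\big]=(c+1)\beta^2\|u\|^2 .
$$
Sum over the independent reports and average over $S$. Using $\|P_i\|\le1$, $E|S^*|\le\rho k$ and $\omega\le2/\rho$, we get
$$
E\|\Xi\|^2\le\frac{c+1}{\epsilon^2}\Big(n+3\rho k+\frac{128}{\rho^3}\sum_i\eta_i^2\Big).
$$
A Laplace variable is a scale mixture of centered Gaussians. Given $S$ and the scales, every entry of $\Xi$ is therefore a centered Gaussian. The Cauchy–Schwarz and Jensen inequalities give $E|\Xi|_1\le c\sqrt{(2/\pi)E\|\Xi\|^2}$, which yields the first term of (6).

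*Sampling.* Grouping products by the number of distinct nodes involved gives
$$
E\Big\|\sum_{i\in S}F_i\Big\|^2=\rho_2\Big\|\sum_iF_i\Big\|^2+(\rho-\rho_2)\sum_i\|F_i\|^2,
$$
$$
E\Big\|\sum_{e\subseteq S}G_e\Big\|^2=\rho_4\Big\|\sum_eG_e\Big\|^2+(\rho_3-\rho_4)\sum_i\Big\|\sum_{e\ni i}G_e\Big\|^2+(\rho_2-2\rho_3+\rho_4)\sum_e\|G_e\|^2 .
$$
The inclusion probabilities satisfy $\rho^2/2\le\rho_2\le\rho^2$, $\rho_4\le\rho_2^2$ and $\rho_4\le\rho_3\le\rho_2^2/\rho$. Also $\|F_i\|^2\le8\eta_i^2d_i^2$ and $\|G_{ij}\|\le4A_{ij}\eta_i\eta_j$.

Hence the first sampled term of (5) has mean squared deviation at most $8\rho^{-1}\sum_i\eta_i^2d_i^2$. For the second, the corresponding bound is
$$
\frac1\rho\sum_i\Big\|\sum_{e\ni i}G_e\Big\|^2+\frac2{\rho^2}\sum_e\|G_e\|^2\le16\sum_i\eta_i^2\Big(\frac{d_i^2}\rho+\frac{d_i}{\rho^2}\Big).
$$
Since $\sqrt8+4<7$, this gives the first entry of the minimum.

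By the triangle inequality, the expected $\ell_1$ sampling error is also at most $2\sum_i|F_i|_1+2\sum_e|G_e|_1$. The bounds $|F_i|_1\le4\eta_id_i$ and $|G_{ij}|_1\le8A_{ij}\eta_i\eta_j$ give the second entry. ∎

For constant $\rho$, the bound (6) is at most a constant multiple of (1). It is also
$$
O\Big(c^{3/2}\sqrt n/\epsilon+c\big(\textstyle\sum_i\eta_i^2d_i^2\big)^{1/2}\Big).
$$
Thus $k$ wrong labels on nodes of degree $d$ cost $O(cd\sqrt k)$, compared with $4kd$ in (1). When $P=C$, (6) equals (1) multiplied by $\sqrt{(c+1)/(2c)}\le1$.

**Corollary 1.** Replace the negative entries of $\hat M$ by zero and compute $\hat h$ from (3), with $0/0=0$. If every row of $M$ has sum at least $\nu>0$, then $E|\hat h-h|$ is at most the right side of (6) divided by $c\nu$.

*Proof.* The replacement increases no entry's error. Fix a row of $M$, with diagonal entry $x$ and off-diagonal sum $y$. Let $\hat x,\hat y$ be their estimates, and put $r=\hat x/(\hat x+\hat y)$. Then
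$$
(x+y)\Big(\frac x{x+y}-r\Big)=(1-r)(x-\hat x)-r(y-\hat y).
$$
The right side is bounded in absolute value by the $\ell_1$ error of the row. Average over the rows. ∎

For fixed $c,\epsilon,\rho$, bounded mean squared degree and $\nu=\Omega(n)$, the homophily error is $O(n^{-1/2})$ for every classifier.

### 4.2 Optimality analysis

Let $c\ge2$, let $2c$ divide $n$, and let $P$ be one-hot with $n/c$ nodes in each pseudo class. Call an input *admissible* if its maximum degree is at most $d$ and at most $k$ pseudo labels are wrong.

Let $\mathcal R$ be the infimum, over $\epsilon$-edge LDP protocols with at most $m$ audits, of the largest expected $\ell_1$ error for $M$ on an admissible input. Put $\rho=m/n$ and
$$
T_1=\frac{c^{3/2}\sqrt n}\epsilon,\qquad T_2=cd\sqrt{\frac k\rho},\qquad T_3=\frac{c^{3/2}\sqrt k}{\epsilon\rho^{3/2}},
$$
with $T_2=T_3=\infty$ when $m=0$.

**Theorem 4.** For $0<\epsilon\le1$ and integers $1\le d\le n/(2c)$, $0\le k\le n$, $0\le m\le n/4$,
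$$
\begin{aligned}
\mathcal R&\lesssim\min\{nd,T_1\}+\min\{kd,T_2\}+\min\{kd,T_3\},\\
\mathcal R&\gtrsim\min\{n,T_1\}+\min\{kd,T_2\}+\min\{k,T_3\}.
\end{aligned}
$$
If $\epsilon^2\rho^3k\ge c^3$, then $\mathcal R\asymp T_1+T_2+T_3$, and Algorithm 1 attains this rate.

*Proof.* For the upper bound, take the best of three protocols.

- The zero estimate has error at most $nd$.
- Without audits, $\operatorname{Sym}\sum_iP_i^Tx_i$ has error $O(T_1+kd)$. This follows from the noise calculation above and $M-P^TAP=D^TAC+P^TAD$.
- For $m\ge2$, Algorithm 1 with all nodes in the pool has error $O(T_1+T_2+T_3)$. This follows from (6) and $2d/\rho^2\le d^2/\rho+1/\rho^3$.

When $m\le1$ we have $T_2\ge kd$, so the first two protocols suffice.

The lower bound follows from Propositions 1 and 2 below. Finally, $\epsilon^2\rho^3k\ge c^3$ implies $m\ge2$, $T_1\le n$, $T_2\le kd$ and $T_3\le k$. ∎

Taking $m=0$ and $n\ge c^3/\epsilon^2$ gives $\mathcal R\asymp T_1+kd$. So no protocol improves the worst-case order of (1) without audited labels.

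**Corollary 2.** In the setting of Theorem 4, fix $c$, $d$, $\epsilon$ and $\eta\in(0,1]$, and let $k=\lfloor\eta n\rfloor$. Then $\mathcal R=o(n)$ if and only if $m/n^{2/3}\to\infty$.

*Proof.* Up to fixed factors, $T_1/n$, $T_2/n$ and $T_3/n$ equal $n^{-1/2}$, $m^{-1/2}$ and $n/m^{3/2}$. ∎

Without privacy, the server could audit both endpoints of $\lfloor m/2\rfloor$ random edges and obtain error $O(cnd/\sqrt m)$. The polynomial label requirement is thus caused by privacy.

The lower bounds use two standard tools. Put $\psi(x)=\min\{x,\sqrt x\}$, and note that $\psi(tx)\ge t\psi(x)$ for $0\le t\le1$.

**Lemma 2.** Let $X$ be a sum of independent variables, each supported on two points at distance one. Then $E|X-x|\ge\psi(\operatorname{Var}X)/4$ for every real $x$.

*Proof.* Let $Y=X-X'$ for an independent copy $X'$, and put $\sigma^2=EY^2=2\operatorname{Var}X$. The variable $Y$ is a sum of independent symmetric $\{0,\pm1\}$ variables, so $EY^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives $E|Y|\ge\sigma^3/(EY^4)^{1/2}\ge\psi(\sigma^2)/2$. Also $E|Y|\le2E|X-x|$. ∎

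**Lemma 3** (Assouad; see [20]). Let $\theta$ be uniform on $\{\pm\delta\}^J$, and let an observation have a law depending on $\theta$. Suppose flipping $\theta_j$ changes a number $x_j(\theta)$ by $\Delta_j$ in absolute value. Let $\tau_j$ be the average total variation distance between the observation's laws before and after this flip. Then all estimators satisfy
$$
\sum_jE|\hat x_j-x_j(\theta)|\ge\tfrac12\sum_j\Delta_j(1-\tau_j).
$$

*Proof.* For two parameters that differ only at $j$, the two losses sum to at least $\Delta_j$. Integrate against the minimum of the two densities, and average over $\theta$. ∎

### 4.3 The cost of privacy

**Proposition 1.** Under the hypotheses of Theorem 4, $\mathcal R\gtrsim\min\{n,T_1\}+\min\{k,T_3\}$.

The proof hides the edges in a random matching. The likelihood of every transcript is then a partition function, and Lemma 1 bounds its second logarithmic derivative. This bound holds for each transcript separately, which is why it applies to adaptive protocols.

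*Proof.* **Step 1: the inputs.** A set $B$ of $K$ nodes receives types $t_i$ and signs $s_i$ in one of two ways.

- *Model I.* The set $B$ contains all nodes, $t_i$ is the pseudo label, and $s_i=1$. All pseudo labels are correct.
- *Model II* (for $k\ge2$). Put $K=k$ and $q=\lfloor c/2\rfloor$. Fix $q$ sizes, each at most $\lceil k/q\rceil$, with sum $k$. Choose disjoint sets of these sizes uniformly at random as the type classes, and let $B$ be their union. The signs are independent and uniform. Node $i\in B$ has true class $(t_i,s_i)$, under a fixed injection of $[q]\times\{\pm1\}$ into the $c$ classes. All other nodes keep their pseudo labels.

In both models, draw a matching $H$ in $B$ with probability proportional to $\lambda^{|H|}$, where $\lambda=1/(16K)$. Each pair $\{i,j\}\in H$ independently becomes an edge with probability
$$
(1+\theta_{t_it_j}s_is_j)/2,
$$
where $\theta$ is symmetric with entries in $[-1/2,1/2]$. There are no other edges. Every such input is admissible.

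For $a\le b$, let $\mathcal E_{ab}$ be the set of pairs with one endpoint of type $a$ and the other of type $b$. Define
$$
X_{ab}=\sum_{\{i,j\}\in\mathcal E_{ab}}A_{ij}s_is_j,\qquad N_{ab}=|H\cap\mathcal E_{ab}|,\qquad\mu_{ab}=EN_{ab}.
$$
The $X_{ab}$ are linear combinations of disjoint sets of entries of $M$, with coefficients of absolute value at most one. Any estimate $\hat M$ thus gives estimates satisfying $\sum_{a\le b}|\hat X_{ab}-X_{ab}|\le|\hat M-M|_1$.

The mean $E_\theta X_{ab}$ equals $\mu_{ab}(1+\theta_{ab})/2$ in Model I and $\mu_{ab}\theta_{ab}/2$ in Model II.

**Step 2: reduction to the means.** Fix $a\le b$ and drop these subscripts. The law of $N$ given the types depends on neither their placement nor $\theta$.

Apply Lemma 1 with all weights equal to $\lambda$. A pair $e$ lies in $H$ with probability $\lambda z_e\ge4\lambda/9$. Two disjoint pairs both lie in $H$ with probability $\lambda^2z_{e\cup e'}$. Distinct intersecting pairs never do. Since $\lambda|\mathcal E|\le\min\{9\mu/4,\,K/32\}$,
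$$
\operatorname{Var}N\le\mu+\frac4K(\lambda|\mathcal E|)^2\le2\mu,\qquad \sum_{a\le b}\mu_{ab}\ge\frac{K-1}{72}. \tag{7}
$$

Given the types and $H$, the variable $X$ is a sum of $N$ independent variables in $[-1,1]$, whose common law depends only on $\theta_{ab}$. Hence $E_\theta|X|\le\mu$ and $\operatorname{Var}_\theta X\le3\mu$. It follows that $E_\theta|X-E_\theta X|\le2\psi(\mu)$.

We next show that no protocol predicts $X$ much more accurately than this. For a transcript $v$ of positive density, put
$$
r_{ij}=\frac{\ell_i(v,\mathbf 1_j)\,\ell_j(v,\mathbf 1_i)}{\ell_i(v,0)\,\ell_j(v,0)}\in[\mathrm e^{-2\epsilon},\mathrm e^{2\epsilon}],
$$
where $\mathbf 1_j$ is the $j$th unit row. Since the graph is a matching,
$$
\prod_i\ell_i(v,A_i)=\prod_i\ell_i(v,0)\prod_{e\text{ an edge}}r_e. \tag{8}
$$

Condition on $v$, the types, the signs and $H$. By (2) and (8), the edge indicators on $H$ remain independent, with odds in $[\mathrm e^{-2}/3,\,3\mathrm e^2]$. Lemma 2, Hölder's inequality and (7) give
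$$
E_\theta|\hat X-X|\gtrsim E\sqrt N\ge\frac{\mu}{\sqrt{\mu+2}}\gtrsim\psi(\mu).
$$
By the triangle inequality,
$$
E_\theta|\hat X-X|\gtrsim E_\theta|\hat X-E_\theta X|. \tag{9}
$$

**Step 3: the likelihood.** After the protocol ends, reveal the type assignment $t$, including $B$, to the server. In Model I put $\bar s_i=1$. In Model II put $\bar s_i=s_i$ for audited $i\in B$, and $\bar s_i=0$ otherwise.

Fix $H$ and average (8) over the edge indicators. Each sign then occurs in at most one factor, and it occurs linearly. Averaging over the unrevealed signs therefore replaces $s_i$ by $\bar s_i$. Summing over $H$ shows that $(v,t)$ has density
$$
p_\theta(v,t)=\Gamma(v,t)\,Z(B),\qquad w_{ij}=\lambda\Big(\frac{r_{ij}+1}2+\frac{r_{ij}-1}2\,\theta_{t_it_j}\bar s_i\bar s_j\Big),
$$
where $\Gamma$ does not depend on $\theta$. Each weight lies between $\lambda$ and $\lambda r_{ij}$. As $\lambda\mathrm e^2<1/(2K)$, Lemma 1 applies to these weights.

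Let dots denote derivatives in $\theta_{ab}$. Let $L$ be the number of nodes with type in $\{a,b\}$ and $\bar s_i\ne0$. Then $\dot w_e$ vanishes unless both endpoints of $e$ are among these $L$ nodes, and
$$
|\dot w_e|\le\lambda(\mathrm e^{2\epsilon}-1)/2\le\epsilon/K .
$$
The weights are affine in $\theta_{ab}$, and a matching uses only disjoint pairs. Summing over ordered $(e,e')$, we obtain
$$
-\frac{\partial^2\log Z(B)}{\partial\theta_{ab}^2}=\sum_{e\cap e'\ne\emptyset}\dot w_e\dot w_{e'}z_ez_{e'}-\sum_{e\cap e'=\emptyset}\dot w_e\dot w_{e'}(z_{e\cup e'}-z_ez_{e'}).
$$
The two sums have at most $L^3$ and $L^4/4$ nonzero terms. By Lemma 1 and $L\le K$, the right side is at most $2\epsilon^2L^3/K^2$.

The density $p_\theta$ is a polynomial in $\theta$ with integrable coefficients, so $\int\ddot p_\theta=0$. The Fisher information therefore satisfies
$$
I_{ab}(\theta)=\int\frac{\dot p_\theta^2}{p_\theta}=-E_\theta\frac{\partial^2\log p_\theta}{\partial\theta_{ab}^2}\le\frac{2\epsilon^2E_\theta L^3}{K^2}. \tag{10}
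$$

**Step 4: bounding $L$.** In Model I, $L\le2n/c$, so $I_{ab}\le16\epsilon^2n/c^3$.

In Model II we may assume that no node is audited twice. Just before an audit, condition on the transcript and on the types of the nodes already audited, including their membership in $B$.

Exchange the roles of two unaudited nodes $i,j$ in the types, the signs, $H$ and the graph. This preserves the prior and all audit results. It deletes at most two edges and adds at most two, so it changes at most eight entries of $A$. By (2), it changes the likelihood by a factor of at most $\mathrm e^8$.

Thus the conditional probability that $i$ has type in $\{a,b\}$ is at most $\mathrm e^8$ times that for $j$. Averaging over the unaudited $j$ bounds it by
$$
p_0=\frac{2\mathrm e^8\lceil k/q\rceil}{n-m}.
$$
This holds at every audit, so the $j$th factorial moment of $L$ is at most $(mp_0)^j$. Hence
$$
E_\theta L^3\le(1+mp_0)^3\lesssim1+(\rho k/c)^3 .
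$$
By (10), $I_{ab}\lesssim1+\epsilon^2\rho^3k/c^3$.

**Step 5: conclusion.** In either model, let $I$ be the uniform bound from Step 4, and put $\delta=1/(2\sqrt{1+I})$. Moving $\theta_{ab}$ from $-\delta$ to $\delta$ changes the law of $(v,t)$ in total variation by at most
$$
\frac12\int_{-\delta}^{\delta}\sqrt{I_{ab}}\,d\theta_{ab}\le\frac12 .
$$
Apply Lemma 3 to the means $E_\theta X_{ab}$, with $\Delta_{ab}=\mu_{ab}\delta$. Together with (7) and (9), it gives $\mathcal R\gtrsim K\delta$.

This yields $\mathcal R\gtrsim\min\{n,T_1\}$ in Model I and $\mathcal R\gtrsim\min\{k,T_3\}$ in Model II. For $k\le1$, the first bound implies the second. ∎

### 4.4 The cost of unknown labels

**Proposition 2.** Under the hypotheses of Theorem 4, $\mathcal R\gtrsim\min\{kd,T_2\}$. This holds even if the graph is public.

*Proof.* Assume $k\ge1$. Split each pseudo class into $n_0=n/(2c)$ *anchors* and $n_0$ *candidates*, and join the two parts by a fixed $d$-regular bipartite graph. For a constant $0<\gamma\le1/6$ to be chosen, put
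$$
p=\frac{\gamma k}{nc},\qquad\mu=2n_0p=\frac{\gamma k}{c^2},\qquad\delta=\frac18\min\Big\{1,\frac c{\sqrt{\rho k}}\Big\}.
$$
Draw $\theta_{ab}=\theta_{ba}$ independently and uniformly from $\{\pm\delta\}$ for $a<b$.

Anchors keep their pseudo labels. Independently, each candidate in pseudo class $b$ takes each true label $a\ne b$ with probability $p(1+\theta_{ab})$. Otherwise it keeps label $b$, which happens with probability at least $1/2$.

For $a<b$, let $X_{ab}$ count the candidates moved from $a$ to $b$ or from $b$ to $a$. Then
$$
M_{ab}=dX_{ab},\qquad E_\theta X_{ab}=\mu(1+\theta_{ab}),\qquad E_\theta|X_{ab}-E_\theta X_{ab}|\le3\psi(\mu).
$$

*Reduction to the means.* Let $m_a$ be the number of audited candidates in pseudo class $a$. Given $\theta$ and the transcript, the unaudited labels keep their independent prior laws. The conditional variance of $X_{ab}$ is therefore at least $(2n_0-m_a-m_b)p/4$.

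The average of $m_a+m_b$ over $a<b$ is at most $2m/c\le n_0$. Lemma 2 then gives $\sum_{a<b}E_\theta|\hat X_{ab}-X_{ab}|\ge\binom c2\psi(\mu)/32$ for any estimator. Consequently,
$$
\sum_{a<b}E_\theta|\hat X_{ab}-X_{ab}|\gtrsim\sum_{a<b}E_\theta|\hat X_{ab}-E_\theta X_{ab}|. \tag{11}
$$

*Estimating the means.* Flipping $\theta_{ab}$ affects only candidates in pseudo classes $a$ and $b$. For each of them, the $\chi^2$ divergence between the two label laws is at most $(2p\delta)^2(2/p+2)\le16p\delta^2$.

By the chain rule, the Kullback–Leibler divergence between the transcript laws is at most $16p\delta^2E_\theta(m_a+m_b)$. Its average over $\theta$ and $a<b$ is at most $32p\delta^2m/c\le\gamma/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Lemma 3 with $\Delta_{ab}=2\mu\delta$, together with (11), now gives
$$
E|\hat X-X|_1\ge\kappa\gamma\min\{k,\,c\sqrt{k/\rho}\}, \tag{12}
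$$
where $\kappa>0$ is absolute and does not depend on $\gamma$.

*Inadmissible inputs.* The number of wrong pseudo labels is $N=\sum_{a<b}X_{ab}$. Given $\theta$, it is a sum of independent Bernoulli variables with mean at most $\gamma k$. Using $k!\ge(k/\mathrm e)^k$ and $\mathrm e\gamma\le1/2$,
$$
E[N\mathbf 1\{N>k\}]\le(k+1)E\binom N{k+1}\le\frac{(\gamma k)^{k+1}}{k!}\le\mathrm e\gamma^2 .
$$

Given a protocol's output $\hat M$, let $\hat X$ be an $\ell_1$-nearest point to $(\hat M_{ab}/d)_{a<b}$ among the nonnegative integer vectors with sum at most $k$. Its error is at most $2|\hat M-M|_1/d$ when $N\le k$, and at most $2N$ otherwise. So (12) implies
$$
2\mathcal R/d+2\mathrm e\gamma^2\ge\kappa\gamma\min\{k,\,c\sqrt{k/\rho}\}.
$$
The minimum is at least one. Taking $\gamma=\min\{1/6,\kappa/(4\mathrm e)\}$ completes the proof. ∎

## 5 Related work

**Private graph reconstruction.** Noisy degree vectors appear in Qin et al. [16]. Blink [21] combines noisy degrees with randomized response, and HPGR [18] adds class information. HoGS [19] uses homophily to denoise links and features. The query $A_iP$ and the block model used here are taken from [18], the closest earlier work.

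**Estimating homophily.** Our correction is a difference estimator from survey sampling [6, 12]. The same principle underlies prediction-powered inference [2] and semi-supervised U-statistics [14]. Frank [10] studied such sampling estimators for graph totals, and Klusowski and Wu [15] proved minimax rates for counts in sampled graphs. Ajorlou et al. [1] apply inverse-probability weights to homophily, and Berry et al. [5] study the bias caused by predicted labels. These works impose no privacy constraint.

Rutter et al. [17] debias private connectedness indices. In their setting a trusted curator holds the graph and all labels, and the label noise comes from a known randomized-response mechanism. Here the edges are locally private and the label errors are arbitrary.

**Lower bounds.** Eden et al. [9] and Chen and Peng [7] prove lower bounds for interactive subgraph counting. The latter include $\Omega(\sqrt n/\epsilon)$ for edge counting, which gives $T_1$ for constant $c$. Transcript factorization and Fisher information are established tools for interactive LDP with independent user data [3, 8]. In our setting two users share each edge and the labels are acquired adaptively. To our knowledge, the joint rate in Theorem 4, in particular $T_3$ and the $n^{2/3}$ threshold, is new.

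## 6 Conclusion

A random audit removes the linear systematic error in the homophily guarantee of HPGR. Under the conditions of Theorem 4, one round with uniformly chosen audits is optimal up to an absolute constant whenever $\epsilon^2\rho^3k\ge c^3$. Outside that range, the upper and lower bounds differ by a factor $O(d)$. Closing that gap for growing degrees remains open, as does the optimal rate for large $\epsilon$. We have not optimized the constants or evaluated the effect on GNN accuracy.
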